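\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\MR}{\mathfrak R}
\newcommand{\dirac}{\boldsymbol\delta}

\title{Hidden Mass Flux and the Minimax Regret of Tracking Latent Clusters Under Drift and Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much cluster structure helps in predicting a drifting, corrupted stream. At each of $T$ rounds the true law is supported on $k$ balls of radius $\sigma$, which may move, merge, split and exchange mass. Its squared Wasserstein-2 increments sum to at most $A$, and an adversary displaces at most $\Lambda$ samples by at most $\delta$ each. For point clusters, in any fixed dimension and for any fixed $k\ge3$, the minimax cumulative Wasserstein-1 regret is, up to constants,
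\[
\sqrt T+T^{7/9}A^{2/9}+(\delta T)^{2/3}(A\Lambda)^{1/6}+\delta\Lambda .
\]
The drift term is polynomially smaller than $T^{5/6}A^{1/6}$, a rate that no restarted, windowed or discounted empirical measure can improve. The third term shows that drift and corruption together can cost polynomially more than the sum of their separate costs. We obtain the sharp rate for every $\sigma$, apart from one logarithm in dimension two. A convex program that does not know $k$ attains it, and adapting to all remaining parameters costs a constant factor and an additive $\sqrt{T\log\log T}$. The upper bound rests on an approximate conservation law along a random cut that avoids the clusters. The lower bound uses a light cluster that carries mass between two heavy ones without revealing its direction.
\end{abstract}

\section{Introduction}

Many streams concentrate near a few moving centers. To predict the law of such a stream, a learner must locate the clusters and also weigh them, and these tasks favor different amounts of memory. A few recent samples locate a tight cluster, while old samples misplace it. Accurate weights need many samples. Whether old samples can still be used for weighing depends on how much mass can pass between clusters unnoticed.

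\citet{mahla} proposed latent cluster geometry as a basis for online distributional prediction. They measure error by cumulative $W_1$ distance and drift by $\sum_tW_2^2(p_{t-1},p_t)$, and they allow bounded causal corruption. For a restarted quasi-Bayesian predictor they bound the regret by a drift part plus a corruption part. Sublinearity requires quadratic growth of the clustering risk, control of the model order, a good equal-weight approximation, evenly spread corruptions and oracle tuning. They prove no lower bound. This leaves three basic questions. How much does the geometry help? Is forgetting old samples the right way to use it? Do the costs of drift and corruption really add?

We answer these questions by finding the minimax regret. Here is an informal account of the rate. Let $v=\sqrt{A/T}$ be the typical drift per round. Two stationary atoms can exchange only $v^2$ mass per round directly. A third atom of mass $m$, which we call a \emph{shuttle}, can travel at speed $v/\sqrt m$ and so carry $v\sqrt m$ per round. It is sampled about $m^{3/2}/v$ times per trip. If $m\approx v^{2/3}$, this is too rare to reveal its direction, and there is a hidden flux $\phi=v^{4/3}$. Estimating weights from $H$ rounds then has error $H^{-1/2}+H\phi$, which is at best $\phi^{1/3}=v^{4/9}$. An adversary who corrupts a fraction $\kappa$ of the samples can conceal a shuttle of mass $\kappa$, whose flux is $v\sqrt\kappa$. The main difficulty is to prove that no pattern of merging and splitting hides more than these shuttles do.

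\medskip\noindent\textbf{Contributions.}
\begin{itemize}[nosep,leftmargin=*]
\item We determine the minimax regret jointly in the horizon, drift budget, corruption budget, corruption amplitude and cluster radius. We assume no separation between clusters, no minimum weight and no known cluster shape.
\item We prove that drift and corruption interact, and that every fixed weighting of past samples is polynomially suboptimal for tight clusters.
\item We give an optimal convex predictor with two memory lengths at each spatial scale, and a version that needs no tuning.
\end{itemize}

\section{Related Work}

\noindent\textbf{Distribution estimation under drift.}
The protocol and loss are those of \citet{mahla}. \citet{mazzetto} give minimax rates for drifting discrete and smooth densities. Under Wasserstein drift, \citet{keehan} optimize the weights of an empirical measure and obtain a radius that scales as the cube root of the drift. That exponent is familiar from non-stationary optimization \citep{besbes}. \citet{kim} improves on fixed weights by extrapolating particles with nearly constant velocities and densities bounded below. We assume no regularity of velocities. Our gain comes from the empty space between clusters.

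\noindent\textbf{Moving point sources.}
Transport energy has been used to regularize the reconstruction of moving sources in emission tomography \citep{schmitzer} and other inverse problems \citep{bredies}. \citet{mauritz} study the convergence of such reconstructions, and \citet{anderson} use a transport penalty for non-stationary samples. Our predictor shares their idea of fitting a path of measures with a movement penalty. To our knowledge, neither the exponent $4/9$ nor the interaction term has appeared in this literature.

\noindent\textbf{Robust estimation.}
\citet{sankararaman} track a parameter under drift and corruption. \citet{nietert} study robust Wasserstein estimation of a fixed law.

\noindent\textbf{Borrowed tools.}
Our adaptation step is a Wasserstein version of recent multiplicative-weights methods for hypothesis selection \citep{zou,kale}, in particular Zou's weighted median. The factor two in that step goes back to \citet{bousquet}. We also use dyadic chaining \citep{dudley}, a coupling to an i.i.d.\ sample as in \citet{keehan}, and moment-matching priors \citep{lepski,wuyang}.

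\section{Problem Setup and Preliminaries}

\subsection{Sequential Protocol}

Let $\X=[0,1]^d$ and $T\ge16$. The $\sigma$-field $\F_{t-1}$ contains all events before round $t$ and all random seeds. At round $t$ the environment chooses an $\F_{t-1}$-measurable law $p_t$ on $\X$, and the learner chooses a law $\hat p_t$ from its past observations. A point $x_t$ is drawn with conditional law $p_t$. The adversary sees it and shows the learner a point $\tilde x_t\in\X$ with $\|\tilde x_t-x_t\|_2\le\delta$. Write
\[
\Reg=\sum_{t=1}^TW_1(\hat p_t,p_t),\qquad
\ell_t=W_2(p_{t-1},p_t),\qquad
e_t=\mathbf 1\{\tilde x_t\ne x_t\}.
\]
As in \citet{mahla}, the law may react to past samples. We call the drift \emph{oblivious} if the whole path $(p_t)$ is drawn before play, independently of the learner.

\subsection{Clustered Streams and Budgets}

A law is \emph{$(k,\sigma)$-clustered} if it is supported on a union of $k$ closed balls of radius $\sigma$. This includes every mixture of at most $k$ translates of a kernel of radius $\sigma$, with arbitrary weights. Fix $\sigma,\delta\in[0,1]$, $A\in[0,T]$ and $\Lambda\in\{0,\dots,T\}$. An environment is \emph{admissible} if, almost surely, each $p_t$ is $(k,\sigma)$-clustered and
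\[
\sum_{t=2}^T\ell_t^2\le A,\qquad \sum_{t=1}^Te_t\le\Lambda .
\]
The minimax regret $\MR$ is the infimum over learners of the supremum of $\E\,\Reg$ over admissible environments. Put
\[
v=\sqrt{A/T},\qquad \kappa=\Lambda/T,\qquad d_*=\max\{d,2\}.
\]
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $k$ and $d$. We write $p(f)=\int f\,dp$, and $\dirac_x$ is the point mass at $x$. A \emph{dyadic} number is one of $1,\frac12,\frac14,\dots$.

\subsection{Cells and Two Discrepancies}

For dyadic $r$, the \emph{cells} at scale $r$ are the nonempty sets $\X\cap r(i+[0,1)^d)$, $i\in\mathbb Z^d$. The distance between cells is the sup-norm distance between their indices. Cells at distance at most one are \emph{adjacent}, so points in non-adjacent cells are more than $r$ apart. For a set $G$ of cells, $G^{+j}$ consists of the cells within distance $j$ of $G$. A \emph{histogram} is a probability vector on cells. We identify a set of cells with its union, and a law with its histogram when the scale is clear.

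Let $\tau(\mu,\mu')$ be the least probability, over couplings of two histograms, of drawing non-adjacent cells. It is symmetric and jointly convex, and
\begin{equation}\label{eq:tau}
\mu(G)\le\mu'(G^{+1})+\tau(\mu,\mu').
\end{equation}
We measure the fit of a histogram $q$ to an empirical histogram $\mu$ by
\[
\chi(q\mid\mu)=\min\Big\{\xi\ge0:\ |q(i)-\mu(i)|\le\sqrt{\xi\,\mu(i^{+2})}+\xi\ \text{ for every cell }i\Big\}.
\]
This function is convex in $q$.

\section{Two-Memory Prediction Algorithms}

\subsection{The Score at One Scale}

Fix a round $t$ and a scale $r$. Split the last $H=nB$ observations into $B$ consecutive blocks of length $n$, with empirical histograms $\mu_1,\dots,\mu_B$. A candidate law $q$ receives the score
\begin{equation}\label{eq:score}
\Psi_r(q)=\min_{q_1,\dots,q_B}\bigg\{\sum_{b=1}^B\big[\chi(q_b\mid\mu_b)+\tau(q_b,q_{b+1})\big]
+\Big\|\frac1B\sum_{b=1}^B(q_b-\mu_b)\Big\|_\infty\bigg\},
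\end{equation}
where the minimum is over histograms and $q_{B+1}=q$. The short memory $n$ follows the locations through $\chi$. The term $\tau$ charges for mass that jumps across empty space. The last term uses the long memory $H$ to fix the weights.

\subsection{Tuned Predictor}

The inputs are $(\sigma,v,\delta,\kappa)$. First replace $v$ by $\max\{v,T^{-2}\}$, and then replace $\sigma$ by the least dyadic number that is at least $\max\{\sigma,v\}$. For dyadic $r\in[\sigma,1]$ set
\[
u=v/r,\qquad \kappa_r=\kappa\mathbf 1\{r<4\delta\},\qquad
\phi=u^{4/3}+u\sqrt{\kappa_r},\qquad n^*=\phi/u^2,\qquad H^*=\phi^{-2/3}.
\]
Let $\langle x\rangle$ be the least of $1,2,4,\dots$ that is at least $x$. In the \emph{epoch} $2^j\le t<2^{j+1}$, $j\ge1$, use
\[
H=\min\{\langle H^*\rangle,2^{j-1}\},\qquad
n=\min\{\langle n^*\rangle,H\},\qquad
N=\min\big\{\lceil(\sigma/v)^{d_*/(d_*+1)}\rceil,2^{j-1}\big\}.
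\]
Let $\hat\mu_t$ be the empirical law of the last $N$ observations, and define
\[
W_{1,\sigma}(p,q)=\sup\{p(f)-q(f):\ f\text{ is 1-Lipschitz},\ 0\le f\le\sigma\}.
\]
The \emph{grid} is $\X\cap h_0\mathbb Z^d$, where $h_0$ is the largest dyadic number not exceeding $T^{-2}$. The first prediction is any law on the grid. For $t\ge2$, the prediction $\hat p_t$ minimizes
\begin{equation}\label{eq:objective}
W_{1,\sigma}(q,\hat\mu_t)+\sum_{\sigma\le r\le1}r\,\Psi_r(q)
\end{equation}
over laws $q$ on the grid. Sums over $r$ always range over dyadic scales. This is a convex program of size $T^{O(d)}$, and it does not involve $k$.

\subsection{Tuning-Free Predictor}

Run a tuned predictor $\hat p_t^{(i)}$ for each of the $K=O(\log^4T)$ dyadic quadruples in $[T^{-3},1]^4$. Start with uniform weights $w_{1,i}$. At round $t$, find a saddle point $(\hat p_t,(f_{t,i})_i)$ of the finite-dimensional bilinear game
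\[
\min_p\ \max_{f_1,\dots,f_K}\ \sum_iw_{t,i}\big(\hat p_t^{(i)}-p\big)(f_i).
\]
Here $p$ is a law on the grid, and each $f_i$ is a 1-Lipschitz function on the grid that vanishes at the origin. Predict $\hat p_t$. With $x_t'$ the observation rounded down to the grid, update
\[
g_{t,i}=f_{t,i}(x_t')-\hat p_t(f_{t,i}),\qquad
w_{t+1,i}\propto w_{t,i}\exp\Big(g_{t,i}\sqrt{2\log K/(dT)}\Big).
\]

\section{Theoretical Guarantees}

\subsection{Minimax Regret}

The rate has a part $\mathcal G$ that is present even for point clusters, and a part $\mathcal S$ for learning cluster shapes:
\[
\mathcal G=T^{-1/2}+v^{4/9}+\delta^{2/3}\kappa^{1/6}v^{1/3}+\delta\kappa,
\qquad
\mathcal S=\sigma T^{-1/d_*}+\sigma^{d_*/(d_*+1)}v^{1/(d_*+1)} .
\]
Let $\iota=\log\min\{T,2/v\}$ if $d=2$, and $\iota=1$ otherwise.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $k\ge1$ and every admissible environment, the tuned predictor satisfies
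\[
\E\,\Reg\lesssim T(\mathcal G+\iota\mathcal S).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $k\ge3$,
\[
\MR\gtrsim T(\mathcal G+\mathcal S).
\]
If the drift must be oblivious, the bound holds with $v^{4/9}$ replaced by $v^{4/9}\log^{-2/3}(2/v)$.
\end{theorem}

Thus $\MR\asymp T(\mathcal G+\mathcal S)$ when $k\ge3$ and either $d\ne2$ or $\sigma=0$. The case $\sigma=0$ is the formula in the abstract. The exponents are the same when the clean samples are independent draws from a path fixed in advance.

\begin{theorem}[Adaptation]\label{thm:adapt}
The tuning-free predictor, which knows only $T$ and $d$, satisfies
\[
\E\,\Reg\lesssim T(\mathcal G+\iota\mathcal S)+\sqrt{T\log\log T}
\]
for all $(k,\sigma,A,\delta,\Lambda)$ and every admissible environment.
\end{theorem}

\subsection{Polynomial Regimes and Comparison with Forgetting}

Substituting into Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the following.

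\begin{corollary}[Three regimes]
Fix $k\ge3$ and $\delta>0$. The minimax regret is $o(T)$ if and only if $A=o(T)$ and $\Lambda=o(T)$. If $\sigma=0$, $A\asymp T^a$ and $\Lambda\asymp T^\gamma$ with $0\le a,\gamma<1$, then
\[
\MR\asymp
\begin{cases}
T^{(7+2a)/9}, & \gamma\le(2+a)/3,\\
T^{(4+a+\gamma)/6}, & (2+a)/3\le\gamma\le(4+a)/5,\\
T^{\gamma}, & \gamma\ge(4+a)/5.
\end{cases}
\]
\end{corollary}

For example, take $a=0$ and $\gamma=7/9$. Drift alone and corruption alone each cost $T^{42/54}$, but together they cost $T^{43/54}$. These effects do not need exact atoms. On the line, $\mathcal S\lesssim\mathcal G$ as soon as $\sigma\le v^{1/6}$.

For comparison, optimizing the learning rate and restart length in the clean bound of \citet{mahla} gives at best the exponent $(11+a)/12$. Theorem~\ref{thm:upper} gives $(7+2a)/9$ for tight clusters. It gives $(5+a)/6$ for clusters of fixed width on the line, which is the setting of their synthetic experiments. Their kernel is known, whereas our cluster shapes are arbitrary. This is why $\mathcal S$ deteriorates with the dimension.

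\begin{proposition}[Two cube-root barriers]\label{prop:forget}
Consider uncorrupted streams with two atoms and oblivious drift.
\begin{enumerate}[nosep,label=(\roman*)]
\item Every predictor $\hat p_t=\sum_{s<t}a_{t,s}\dirac_{\tilde x_s}$, $t\ge2$, with deterministic probability weights has expected regret $\gtrsim Tv^{1/3}=T^{5/6}A^{1/6}$ on some admissible stream.
\item If the drift budget is weakened to $\sum_tW_1(p_{t-1},p_t)\le Tv$, every learner has worst-case expected regret $\gtrsim Tv^{1/3}$.
\end{enumerate}
\end{proposition}

Part (i) covers restarted, windowed and discounted empirical measures. Part (ii) shows that an analysis which uses the budget only through $\sum_tW_1\le\sqrt{TA}$ cannot reach the minimax rate.

\section{Discussion and Conclusion}

Cluster geometry helps because mass can move between clusters only by crossing nearly empty space. The regret is governed by the largest flux that can do so undetected. Corruption increases that flux, so its cost cannot in general be separated from the cost of drift.

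\paragraph{Limitations.}
The bounds are in expectation, and the upper-bound constants are exponential in $kd$. The convex program has polynomial size only in fixed dimension, and we have not implemented it. Logarithmic gaps remain for cluster shapes in dimension two and for oblivious drift. We do not determine the sharp dependence on $k$, or the rates for $k\le2$.

\appendix
\numberwithin{equation}{section}
\section{Proofs of the Main Results}

\subsection{Proof Organization and Auxiliary Notation}

Section~\ref{app:cut} proves the central deterministic inequality, which controls the mass of an isolated group of clusters. Section~\ref{app:w1} reduces $W_1$ error to such masses. Sections~\ref{app:blocks} and~\ref{app:upper} add sampling noise and prove the upper bounds. The remaining sections prove the lower bounds.

Put $L=13\cdot8^k-4$. At scale $r$, call a set $S$ of cells \emph{isolated for $p$} if $|S|\le3^dk$ and $p(S^{+L}\setminus S)=0$. Define
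\[
\Gamma_r(p,q)=\max_{S\text{ isolated for }p}\big[p(S)-q(S^{+L})\big].
\]
The empty set shows that $\Gamma_r\ge0$. The cells met by a ball of radius $r$ are within distance two of each other, so there are at most $3^d$ of them.

\subsection{The Moving-Cut Lemma}\label{app:cut}

\begin{lemma}[Approximate conservation of cluster mass]\label{lem:cut}
Let $P_1,\dots,P_{B+1}$ be $(k,r)$-clustered. Let $\pi_b,q_b$, $b\le B+1$, be histograms at scale $r$, with $\pi_{B+1}=P_{B+1}$. Suppose that positive numbers $\eta_1,\dots,\eta_B$ satisfy, for every $b\le B$ and every cell $i$,
\begin{gather}
W_2(P_b,P_{b+1})\le r\eta_b,\qquad
\tau(\pi_b,\pi_{b+1})+\tau(q_b,q_{b+1})\le\eta_b^2,\label{eq:h1}\\
\pi_b(i)+q_b(i)\lesssim P_b(i^{+3})+\eta_b^2,\qquad
|\pi_b(i)-q_b(i)|\lesssim\eta_b\sqrt{P_b(i^{+3})}+\eta_b^2.\label{eq:h2}
\end{gather}
Then
\[
\Gamma_r(P_{B+1},q_{B+1})\lesssim\sum_{b=1}^B\eta_b^2+\Big\|\frac1B\sum_{b=1}^B(\pi_b-q_b)\Big\|_\infty .
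\]
\end{lemma}

Each block determines masses only to accuracy $\eta_b$. The lemma says that only the squares of these errors accumulate.

\begin{proof}
Fix a nonempty set $S$ isolated for $P_{B+1}$. The \emph{level} of a cell is its distance to $S$. For a set $I$ of integers, let $[I]$ be the union of the cells with level in $I$. Each $P_b$ charges at most $3k$ levels, and $S^{+L}$ has $O(1)$ cells. Put $\Delta_b(c)=(\pi_b-q_b)(S^{+c})$.

\emph{Step 1: a tree of cuts.}
We build a binary tree of integer intervals. A leaf has height zero and is an interval $\{c-4,\dots,c+4\}$, which we label by its center $c$. A node $I$ of height $j\ge1$ consists, in order, of one level, a child $I_0$ of height $j-1$, two levels, a child $I_1$ of height $j-1$, and one level. Its length is $13\cdot2^j-4$. The root has height $3k$ and equals $\{1,\dots,L\}$.

For an internal node $I$, let $I^\circ$ be $I$ without its two end levels. For $\epsilon\in\{0,1\}$ define
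\[
\psi_{I,\epsilon}(x)=\min\big\{1,\ r^{-1}\operatorname{dist}\big(x,\X\setminus[I\setminus I_\epsilon]\big)\big\}.
\]
This function is $r^{-1}$-Lipschitz and vanishes outside $[I\setminus I_\epsilon]$. If $l\in I^\circ$, the triple $\{l-1,l,l+1\}$ lies in $I$ and misses at least one child. Hence $\max_\epsilon\psi_{I,\epsilon}=1$ on $[I^\circ]$.

\emph{Step 2: a random cut.}
For $b\le B$ put
\[
\alpha_{I,\epsilon}(b)=\big(P_b(\psi_{I,\epsilon}^2)+\eta_b^2\big)^{1/2},\qquad
s_I(b)^2=\alpha_{I,0}(b)^2+\alpha_{I,1}(b)^2\ \ge\ P_b([I^\circ])+\eta_b^2 .
\]
Walk down from the root, passing from $I$ to $I_\epsilon$ with probability $\alpha_{I,\epsilon}(b)^2/s_I(b)^2$. Let $\E_b$ denote expectation over the final leaf $c$, and set $\Phi_b=\E_b\Delta_b(c)$.

If $c<c'$ are leaves below $I$, the 3-neighborhood of $S^{+c'}\setminus S^{+c}$ lies in $[I^\circ]$. Summing the second bound of \eqref{eq:h2} over $O(1)$ cells gives
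\begin{equation}\label{eq:osc}
|\Delta_b(c)-\Delta_b(c')|\lesssim\eta_b\,s_I(b).
\end{equation}

\emph{Step 3: the cut is nearly empty.}
We claim that if $I$ has height $j$ and $P_b$ charges at most $j$ of its levels, then the walk from $I$ ends in a leaf of expected $P_b$-mass at most $2j\eta_b^2$. This is clear for $j=0$. For $j\ge1$, consider a child $I_\epsilon$. If $P_b(\psi_{I,\epsilon}^2)>0$, some charged level of $I$ lies outside $I_\epsilon$, so the induction hypothesis applies to $I_\epsilon$. Otherwise the child is entered with probability $\eta_b^2/s_I(b)^2$ and has mass at most $s_I(b)^2$, so it contributes at most $\eta_b^2$. This proves the claim. At the root it gives
\begin{equation}\label{eq:empty}
\E_b\,P_b\big([\{c-4,\dots,c+4\}]\big)\le6k\eta_b^2 .
\end{equation}

\emph{Step 4: the change over one block.}
For $b<B$,
\[
\Phi_{b+1}-\Phi_b=\E_b\big[\Delta_{b+1}(c)-\Delta_b(c)\big]+(\E_{b+1}-\E_b)\Delta_{b+1}(c).
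\]
Applying \eqref{eq:tau} in both directions shows, for any two histograms, that
\[
|\mu'(S^{+c})-\mu(S^{+c})|\le\mu([\{c,c+1\}])+\tau(\mu,\mu').
\]
By \eqref{eq:h1}, the first bound of \eqref{eq:h2}, and \eqref{eq:empty}, the first term of the decomposition is $O(\eta_b^2)$.

For the second term, the map $P\mapsto\|\psi_{I,\epsilon}\|_{L^2(P)}$ is $r^{-1}$-Lipschitz for $W_2$, by the triangle inequality under an optimal coupling. Thus
\[
|\alpha_{I,\epsilon}(b+1)-\alpha_{I,\epsilon}(b)|\le2\eta_b+\eta_{b+1}.
\]
Nonzero vectors satisfy $\big\|\,x/\|x\|-y/\|y\|\,\big\|\le2\|x-y\|/\|y\|$. So the branching probabilities at $I$ change by $O\big((\eta_b+\eta_{b+1})/s_I(b+1)\big)$. Change them one node at a time. By \eqref{eq:osc} at time $b+1$, each change moves the expectation of $\Delta_{b+1}(c)$ by $O((\eta_b+\eta_{b+1})\eta_{b+1})$, because the factor $s_I(b+1)$ cancels. There are $O(1)$ nodes, so
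\begin{equation}\label{eq:step}
|\Phi_{b+1}-\Phi_b|\lesssim\eta_b^2+\eta_{b+1}^2 .
\end{equation}

\emph{Step 5: anchoring.}
Since $S$ is isolated, both functions $\psi_{\mathrm{root},\epsilon}$ vanish $P_{B+1}$-almost everywhere. The same Lipschitz bound gives $s_{\mathrm{root}}(b)\lesssim\sum_{b'=1}^B\eta_{b'}$. Fix any leaf $c_*$. By \eqref{eq:osc} and Cauchy--Schwarz,
\[
\frac1B\sum_b|\Phi_b-\Delta_b(c_*)|\lesssim\frac1B\Big(\sum_b\eta_b\Big)^2\le\sum_b\eta_b^2 .
\]
By \eqref{eq:step}, $\Phi_B$ is within $O(\sum_b\eta_b^2)$ of $B^{-1}\sum_b\Phi_b$. As $S^{+c_*}$ has $O(1)$ cells,
\[
|\Phi_B|\lesssim\sum_b\eta_b^2+\Big\|\frac1B\sum_b(\pi_b-q_b)\Big\|_\infty .
\]
Finally, every leaf has $1\le c\le L-1$. Hence \eqref{eq:tau} and \eqref{eq:h1} give $\pi_{B+1}(S)-q_{B+1}(S^{+L})\le\Delta_B(c)+\eta_B^2$. Taking $\E_B$ completes the proof.
\end{proof}

\subsection{From Cluster Masses to Wasserstein Error}\label{app:w1}

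\begin{lemma}\label{lem:w1}
Let $\sigma$ be dyadic, let $p$ be $(k,\sigma)$-clustered, and let $q$ be any law on $\X$. Then
\[
W_1(p,q)\lesssim W_{1,\sigma}(p,q)+\sum_{\sigma\le r\le1}r\,\Gamma_r(p,q).
\]
\end{lemma}

\begin{proof}
By Kantorovich duality there is a 1-Lipschitz $f$ with
\[
W_1(p,q)=q(f)-p(f)=\int_{f(\X)}\big[p(f\le y)-q(f\le y)\big]\,dy .
\]
Let $R=\sqrt d\,(L+1)$ and $g(y)=\operatorname{dist}(y,f(\operatorname{supp}p))$, which is at most $\sqrt d$ on $f(\X)$. The set $f(\operatorname{supp}p)$ is covered by $k$ intervals of length $2\sigma$. So $\{g<2Rr\}$ has length $O(r)$ for every $r\ge\sigma$.

The integral over $E=\{y\in f(\X):g(y)<R\sigma\}$ equals $(q-p)(\bar f)$, where $\bar f(x)$ is the length of $E\cap(-\infty,f(x))$. This function is 1-Lipschitz and takes values in $[0,O(\sigma)]$. Its contribution is therefore $O(W_{1,\sigma}(p,q))$.

For any other $y$, choose the dyadic $r\in[\sigma,1]$ with $Rr\le g(y)<2Rr$. Let $S$ consist of the cells at scale $r$ that meet $\operatorname{supp}p\cap\{f\le y\}$. Each point of $S^{+L}$ is within $Rr$ of a support point at which $f\le y-Rr$. Hence $f\le y$ on $S^{+L}$. It follows that every support point in $S^{+L}$ lies in $S$, so $S$ is isolated, and
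\[
p(f\le y)-q(f\le y)\le p(S)-q(S^{+L})\le\Gamma_r(p,q).
\]
Integrating over $y$ proves the lemma.
\end{proof}

\subsection{Sampling and Corruption Within Blocks}\label{app:blocks}

Fix $t\ge2$ and $r\ge\sigma$. Block $b$ consists of the rounds $t_b\le s<t_{b+1}$, where $t_{B+1}=t$. Put $P_b=p_{t_b}$. Let $\pi_b$ be the average over block $b$ of the conditional histograms of $\tilde x_s$ given $\F_{s-1}$, and let $\pi_{B+1}=p_t$. Define
\[
\omega_b=\frac n{r^2}\sum_{t_b<s\le t_{b+1}}\ell_s^2
+\frac{\mathbf 1\{r<4\delta\}}n\sum_{t_b\le s<t_{b+1}}\E[e_s\mid\F_{s-1}] .
\]
By Cauchy--Schwarz, $W_2^2(p_s,p_{s'})\le r^2\omega_b$ for $s,s'\in[t_b,t_{b+1}]$.

\begin{lemma}\label{lem:blocks}
We have $\sum_b\tau(\pi_b,\pi_{b+1})\lesssim\sum_b\omega_b$. Moreover, on an extension of the probability space there are $\zeta_b\ge0$ with $\E\zeta_b^2\lesssim n^{-1}+\E\omega_b$ such that, for every set $G$ of cells,
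\[
\chi(\pi_b\mid\mu_b)\le3\zeta_b^2,\qquad
\mu_b(G)\le2P_b(G^{+1})+3\zeta_b^2 .
\]
\end{lemma}

\begin{proof}
We use the following observation twice. Suppose two points, each possibly corrupted, land in non-adjacent cells. Then either their clean versions are more than $r/2$ apart, or $r<4\delta$ and one of them was corrupted.

For $s$ in block $b<B$, couple $p_s$ and $p_{s+n}$ optimally for $W_2$ and apply the two conditional corruption kernels. The observation, Markov's inequality and convexity of $\tau$ give $\tau(\pi_b,\pi_{b+1})\lesssim\omega_b+\omega_{b+1}$. For $b=B$, coupling each $p_s$ with $p_t$ gives $\tau(\pi_B,\pi_{B+1})\lesssim\omega_B$. This proves the first claim.

Now fix $b$. Using independent auxiliary randomness, attach to each $x_s$ in the block a point $y_s$ such that $(x_s,y_s)$ is conditionally a $W_2$-optimal coupling of $p_s$ and $P_b$. Adding past $y$'s to the filtration does not change the conditional law of $(x_s,\tilde x_s)$. Given $\F_{t_b-1}$, the $y_s$ are i.i.d.\ from $P_b$. Let $\nu$ be their histogram.

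Call $s$ \emph{bad} if $y_s$ and $\tilde x_s$ lie in non-adjacent cells. Let $\hat J$ be the fraction of bad rounds, and let $\bar J$ be the average of their one-step conditional probabilities. The observation gives $\bar J\le4\omega_b$. Both have the same conditional mean $J_0$ given $\F_{t_b-1}$.

Put $m_i=P_b(i^{+1})$ and $z_i=\pi_b(i)-\mu_b(i)$. Since $\pi_b(i)\le m_i+\bar J$, orthogonality of martingale increments gives $\E[z_i^2\mid\F_{t_b-1}]\le(m_i+J_0)/n$. Define
\[
\zeta_b^2=J_0+\hat J+\bar J+\sum_{i:\,m_i>0}\frac{z_i^2}{m_i+J_0}
+\sum_i\Big(\sqrt{\nu(i)}-\sqrt{P_b(i)}\Big)^2 .
\]
Each sum has $O(1)$ nonzero terms, each of conditional mean at most $1/n$. For the second sum, use $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$. This gives the bound on $\E\zeta_b^2$.

For every $G$ we have
\[
\big|\sqrt{\nu(G)}-\sqrt{P_b(G)}\big|\le\zeta_b,\qquad
\mu_b(G)\le\nu(G^{+1})+\zeta_b^2,\qquad
\nu(G)\le\mu_b(G^{+1})+\zeta_b^2 .
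\]
These imply the stated bound on $\mu_b(G)$, and also $m_i\le2\mu_b(i^{+2})+4\zeta_b^2$. Next, $|z_i|\le\zeta_b\sqrt{m_i}+\zeta_b^2$. For $m_i>0$ this follows from the definition of $\zeta_b$. For $m_i=0$ it follows from $\pi_b(i)\le\bar J$ and $\mu_b(i)\le\hat J$. Hence $|z_i|\le\zeta_b\sqrt{2\mu_b(i^{+2})}+3\zeta_b^2$, which gives the bound on $\chi$.
\end{proof}

\subsection{Proofs of the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The initial changes to $v$ and $\sigma$ increase $\mathcal G+\iota\mathcal S$ by at most a constant factor. For the change to $v$, use the weighted AM--GM inequality
\begin{equation}\label{eq:amgm}
\sigma^{d_*/(d_*+1)}v^{1/(d_*+1)}\le\sigma T^{-1/d_*}+Tv .
\end{equation}
For the change to $\sigma$, note that $\sigma\le2v$ implies $\iota\mathcal S\lesssim\iota v\lesssim v^{4/9}$. We may thus assume that $\sigma$ is dyadic and $T^{-2}\le v\le\sigma$.

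\emph{One round.}
With the notation of Section~\ref{app:blocks}, put
\[
Z_{t,r}=\frac Bn+\sum_b(\zeta_b^2+\omega_b)+\Big\|\frac1B\sum_b(\pi_b-\mu_b)\Big\|_2 .
\]
Taking $q_b=\pi_b$ in \eqref{eq:score} and using Lemma~\ref{lem:blocks} gives $\Psi_r(p_t)\lesssim Z_{t,r}$.

For any law $q$, let $q_1,\dots,q_B$ attain $\Psi_r(q)$, and set
\[
\eta_b^2=n^{-1}+3\zeta_b^2+\omega_b+\tau(\pi_b,\pi_{b+1})+\tau(q_b,q_{b+1})+\chi(q_b\mid\mu_b).
\]
Then \eqref{eq:h1} holds. Both $\pi_b(i)$ and $q_b(i)$ are within $\eta_b\sqrt{\mu_b(i^{+2})}+\eta_b^2$ of $\mu_b(i)$, and $\mu_b(i^{+2})\le2P_b(i^{+3})+\eta_b^2$. So \eqref{eq:h2} holds as well. Lemma~\ref{lem:cut} gives
\[
\Gamma_r(p_t,q)\lesssim\Psi_r(q)+Z_{t,r}.
\]
Apply this and Lemma~\ref{lem:w1} with $q=\hat p_t$. The objective \eqref{eq:objective} at $\hat p_t$ is at most its value at $p_t$ rounded down to the grid, and this rounding preserves all the histograms. Therefore
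\begin{equation}\label{eq:oneround}
W_1(p_t,\hat p_t)\lesssim T^{-2}+W_{1,\sigma}(p_t,\hat\mu_t)+\sum_{\sigma\le r\le1}rZ_{t,r}.
\end{equation}

\emph{Scales above the cluster radius.}
The last term of $Z_{t,r}$ has mean at most $H^{-1/2}$, by orthogonality of martingale increments. Hence
\[
\E Z_{t,r}\lesssim\frac H{n^2}+\frac1{\sqrt H}+\frac n{r^2}\sum_{t-H<s\le t}\E\ell_s^2
+\frac{\mathbf 1\{r<4\delta\}}n\sum_{t-H\le s<t}\E e_s .
\]
Each $s$ appears in at most two epochs, and in at most $H$ windows of each. Since $u\le1$, we have $n\le2n^*$ and $H\le2H^*$. Also, either $n\ge n^*$ or $n=H$, and either $H\ge H^*$ or $H>t/4$. Summing over $t$ gives
\[
\sum_t\E Z_{t,r}\lesssim\sqrt T+T\bigg[\frac{H^*}{(n^*)^2}+\frac1{\sqrt{H^*}}+H^*n^*u^2+\Big(1+\frac{H^*}{n^*}\Big)\kappa_r\bigg].
\]
Because $n^*=u^{-2/3}+\sqrt{\kappa_r}/u$, each of $(n^*)^{-2}$, $n^*u^2$ and $\kappa_r/n^*$ is at most $\phi$. The bracket is therefore $O(\phi^{1/3}+\kappa_r)$. Multiplying by $r$ and summing the geometric series,
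\[
\sum_r r\sum_t\E Z_{t,r}\lesssim\sqrt T+T\sum_{r\le1}r^{5/9}v^{4/9}
+T\sum_{r<4\delta}\big(r^{2/3}\kappa^{1/6}v^{1/3}+r\kappa\big)\lesssim T\mathcal G .
\]

\emph{Scales below the cluster radius.}
Couple the last $N$ clean samples to an i.i.d.\ sample from $P=p_{t-N}$, as in Lemma~\ref{lem:blocks}. Let $\nu$ be the empirical law of that sample. Since $W_{1,\sigma}\le W_1\le W_2$,
\[
\E W_{1,\sigma}(p_t,\hat\mu_t)\le2\sum_{t-N<s\le t}\E\ell_s+\frac\delta N\sum_{t-N\le s<t}\E e_s+\E W_{1,\sigma}(P,\nu).
\]
For a test function $f$, let $f_r(x)$ be its value at the lower corner of the scale-$r$ cell of $x$. For dyadic $h\le\sigma$, write
\[
f=f_\sigma+\sum_{h\le r<\sigma}(f_r-f_{2r})+(f-f_h).
\]
The term at scale $r$ is constant on cells and has size $O(r)$. The law $P$ charges $O((\sigma/r)^d)$ of these cells. By Cauchy--Schwarz, with $h\asymp\sigma N^{-1/d_*}$,
\[
\E W_{1,\sigma}(P,\nu)\lesssim h+\sum_{h\le r\le\sigma}r\sqrt{(\sigma/r)^d/N}\lesssim\iota\,\sigma N^{-1/d_*}.
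\]
For $d=2$ we used $\log(2N)\lesssim\iota$. Now sum over $t$, using $\sum_s\ell_s\le Tv$ and the choice of $N$. This gives $\sum_t\E W_{1,\sigma}(p_t,\hat\mu_t)\lesssim\delta\Lambda+\iota T\mathcal S$. Together with \eqref{eq:oneround}, it proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
At the saddle point, optimality of each $f_{t,i}$ gives
$(\hat p_t^{(i)}-\hat p_t)(f_{t,i})=W_1(\hat p_t^{(i)},\hat p_t)$.
Optimality of $\hat p_t$ against the point mass at $x_t'$ gives $\sum_iw_{t,i}g_{t,i}\le0$.

Let $\lambda=\sqrt{2\log K/(dT)}$. Since $|g_{t,i}|\le\sqrt d$, Hoeffding's lemma shows that $\sum_i\exp(\lambda\sum_{s\le t}g_{s,i})$ grows by a factor of at most $e^{\lambda^2d/2}$ per round. Hence $\sum_tg_{t,i}\le\sqrt{2dT\log K}$ for every $i$.

Extend $f_{t,i}$ to a 1-Lipschitz function on $\X$. Then
\begin{align*}
\E[g_{t,i}+\delta e_t\mid\F_{t-1}]+\sqrt d\,T^{-2}
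&\ge(p_t-\hat p_t)(f_{t,i})\\
&\ge W_1(\hat p_t^{(i)},\hat p_t)-W_1(\hat p_t^{(i)},p_t)\\
&\ge W_1(\hat p_t,p_t)-2W_1(\hat p_t^{(i)},p_t).
\end{align*}
So the expected regret is at most twice that of any tuned predictor, plus $\delta\Lambda+O(\sqrt{T\log K})$. Choose the predictor obtained by rounding the true $(\sigma,v,\delta,\kappa)$ up to a dyadic quadruple in $[T^{-3},1]^4$. By inspection and \eqref{eq:amgm}, this increases $\mathcal G+\iota\mathcal S$ by at most a constant factor. Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\subsection{Reservoirs and Shuttles}

We work on a segment $[0,\rho]$ of the first coordinate axis and call its endpoints \emph{reservoirs}. An \emph{episode} starts from a fixed law $p_0$, draws a fair sign $\theta$, and plays $H\le T/2$ possibly random laws
\begin{equation}\label{eq:episode}
p_s=m_s\gamma_s+(1-m_s)\big[(1-w_s)\dirac_0+w_s\dirac_\rho\big],\qquad 1\le s\le H,
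\end{equation}
with $\gamma_s$ a law on $(0,\rho)$. The \emph{record} lists the times and positions of the interior points shown to the learner. Every other observation is $\rho z_s$. Conditionally on the path and the record, $z_1,\dots,z_H$ are independent bits with means $w_s$.

After the episode, the environment plays $p_{H-1},\dots,p_0$ without corruption. It then starts an independent episode, and it stays at $p_0$ once fewer than $2H$ rounds remain.

\begin{lemma}[Two reservoirs]\label{lem:two}
Suppose that:
\begin{enumerate}[nosep,label=(\alph*)]
\item the laws of the record under the two signs are within $1/4$ in total variation;
\item under each sign, $\E(w_s-\frac12)^2\le1/(128H)$ for all $s$;
\item under each sign, $\PP\big(\theta(\operatorname{mean}(p_s)-\rho/2)\ge\Delta\big)\ge7/8$ for all $s>H/2$.
\end{enumerate}
Then there are at least $T/8$ rounds at each of which any learner has $W_1$ error at least $\Delta$ with probability at least $1/8$.
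\end{lemma}

\begin{proof}
Fix a sign, and compare the joint law of the record and the bits with the law in which the bits are replaced by independent fair ones. By convexity, the Kullback--Leibler divergence is at most $4\sum_s\E(w_s-\frac12)^2\le1/32$. By Pinsker's inequality the total variation distance is at most $1/8$. With (a), the observations under the two signs are within $1/2$ in total variation.

Earlier episodes are independent of the current one. Hence the test that guesses $\theta$ by comparing the first-coordinate mean of $\hat p_s$ with $\rho/2$ errs with probability at least $1/4$. If it errs and the event in (c) holds, the $W_1$ error is at least $\Delta$. The number of rounds concerned is at least $\lfloor T/(2H)\rfloor H/2\ge T/8$.
\end{proof}

Now place sites $1,\dots,n$ at the points $j\rho/(n+1)$. A \emph{trip} has a load $m\le M$, a direction $D\in\{\pm1\}$, and an independent phase $U$ uniform on the sites. It lasts $3n$ rounds, in three stages of $n$ rounds each.
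\begin{enumerate}[nosep]
\item A shuttle of mass $m$ leaves reservoir $0$ and occupies site $\min\{i,U\}$ in round $i$.
\item It moves cyclically through the sites in direction $D$, one site per round. At the step where it wraps around, it enters the reservoir ahead of it, and an equal mass leaves the other reservoir to become the shuttle.
\item It walks from $U$ to site $1$ and waits. It rejoins reservoir $0$ when the next trip begins.
\end{enumerate}
A trip transfers net mass $Dm$ to reservoir $\rho$. There are at most three atoms at any time. Each step moves at most two packets by one spacing, so
\begin{equation}\label{eq:cost}
\ell_s^2\le2M\rho^2/n^2 .
\end{equation}
A \emph{sighting} is a round in which the shuttle is sampled. Given $m$, sightings occur independently with probability $m$, independently of $(U,D)$. The key property is that \emph{the law of the shuttle's position at any single round does not depend on $D$}. In the second stage this holds because the position is uniform.

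\begin{lemma}[Repeated trips]\label{lem:trips}
There is an absolute constant $c_0\in(0,1/16]$ with the following property. Start from $p_0=\frac12(\dirac_0+\dirac_\rho)$. Given $\theta$, run i.i.d.\ trips, in which the shuttle may be recalled early to site $1$. Suppose their net transfers have mean $\theta\beta$, where $\beta>0$. Let $B=2\lfloor c_0(\beta^2n)^{-1/3}\rfloor$. Assume that
\[
B\ge128(M/\beta)^2,\qquad BM\le1/8,
\]
and that the records of one trip under the two signs are within $1/(4B)$ in total variation. Then either $(\beta/n)^{1/3}\lesssim T^{-1/2}$, or episodes of $B$ trips satisfy Lemma~\ref{lem:two} with $\Delta\asymp\rho(\beta/n)^{1/3}$.
\end{lemma}

\begin{proof}
Put $H=3nB$. Then $B\beta\asymp H^{-1/2}\asymp(\beta/n)^{1/3}$, so the first alternative holds if $H>T/2$. Assume $H\le T/2$. The bound on $BM$ keeps both reservoirs nonempty, and (a) follows from independence of the trips.

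Let $\Sigma$ be the net transfer of the trips completed before round $s$. Then
\[
|w_s-\tfrac12|\le2|\Sigma|+4M,\qquad
\big|\operatorname{mean}(p_s)/\rho-\tfrac12-\Sigma\big|\le2M .
\]
Also $\operatorname{Var}\Sigma\le BM^2\le(B\beta)^2/128$ under each sign, and $M\le B\beta/128$ since $\beta\le M$. Thus $H\,\E(w_s-\frac12)^2$ is at most an absolute constant times $nB^3\beta^2\le8c_0^3$. This gives (b) for small $c_0$.

For $s>H/2$, at least $B/2$ trips are complete. Chebyshev's inequality gives $\theta\Sigma\ge B\beta/4$ with probability at least $7/8$. So (c) holds with $\Delta=\rho B\beta/8$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to bound $\MR/T$ below by each nonzero term separately. Every construction except that of Step 2 has oblivious drift.

\emph{Step 1: $T^{-1/2}$ and $\delta\kappa$.}
Take two fixed atoms at distance one, with weights $\frac12\pm\theta/(12\sqrt T)$. The testing argument of Lemma~\ref{lem:two} gives $\MR\gtrsim\sqrt T$. Next, let the law be a fixed point mass, either at $0$ or at distance $\delta$ from $0$, and move the first $\Lambda$ observations to $0$. This gives $\MR\ge\delta\Lambda/2$.

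The first of these bounds disposes of the first alternative in Lemma~\ref{lem:trips}. In Steps 2 and 3 we take $\rho=1$ and $n=\lceil v^{-2/3}\rceil$. Since $\MR$ is nondecreasing in $v$, we may assume there that $n$ exceeds a large absolute constant.

\emph{Step 2: $v^{4/9}$.}
Take $m=M=1/(6n)$ and $D=\theta$. After its first sighting in a trip, the shuttle walks directly to site $1$ and waits for the trip to end. There is enough time for this: either at least $n$ rounds remain, or it is already on its way. By \eqref{eq:cost}, $\ell_s\le v$.

The sighting times have the same law under both signs. Given these times, so does the position at the first sighting, and that position determines all later ones. Hence the record has the same law under both signs.

The wrap is scheduled at a uniform step of the second stage in either direction. It takes place with probability at least $1-3nM=1/2$. Thus $M/2\le\beta\le M$ and $B\asymp n^{1/3}$. Lemma~\ref{lem:trips} applies and gives $\MR/T\gtrsim n^{-2/3}\asymp v^{4/9}$.

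\emph{Step 3: oblivious drift.}
An oblivious shuttle cannot be recalled, and two sightings may reveal its direction. We hide $\theta$ by running shuttles both ways with random loads. Put $M=1/(12n)$ and $J=\lceil\log_2n\rceil$. Let $\beta$ be the uniform distance on $[0,M]$ from the function $m\mapsto m$ to the span of $1,m^2,\dots,m^J$.

The Markov brothers' inequality states that $\|Q'\|_\infty\le2J^2\|Q\|_\infty/M$ on $[0,M]$ for polynomials $Q$ of degree at most $J$. It gives $M/(2J^2)\le\beta\le M$. By the Hahn--Banach and Riesz theorems, some signed measure on $[0,M]$ of norm two annihilates the span and integrates $m$ to $2\beta$. Its positive and negative parts $\nu_+$ and $\nu_-$ are probability measures. They have equal moments of orders $2,\dots,J$, and their means differ by $2\beta$.

For each trip draw a fair sign $D$ and then $m\sim\nu_{\theta D}$. The mean transfer is $\theta\beta$, and again $\ell_s\le v$. Fix a set of $j$ sighting times, and let $K_D$ be the law of the positions at those times. On records with these times, the difference between the two hypotheses is
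\[
\frac12\,a_j\,(K_+-K_-),\qquad a_j=\int m^j(1-m)^{3n-j}\,d(\nu_+-\nu_-)(m).
\]
For $j\le1$ we have $K_+=K_-$. For $j\ge2$, expand $(1-m)^{3n-j}$. Only the monomials $m^i$ with $i>J$ contribute to $a_j$, and their integrals are at most $M^i$ in absolute value. Since $\sum_j\binom{3n}j\binom{3n-j}{i-j}=2^i\binom{3n}i$, the total variation distance between the records is at most
\[
\sum_{j\ge2}\binom{3n}j|a_j|\le\sum_{i>J}\binom{3n}i(2M)^i\le\sum_{i>J}2^{-i}\le\frac1n .
\]
Here $n^{1/3}\lesssim B\lesssim n^{1/3}J^{4/3}$ and $M/\beta\le2J^2$. So Lemma~\ref{lem:trips} applies for large $n$, and
\[
\MR/T\gtrsim(nJ)^{-2/3}\asymp v^{4/9}\log^{-2/3}(2/v).
\]
In particular $\MR/T\gtrsim v^{2/3}$ under oblivious drift.

\emph{Step 4: the interaction term.}
Take $\rho=\delta$, $m=M=\beta=\kappa/100$ and $D=\theta$. If $\delta\sqrt{2M}<v$, the term is $O(v^{2/3})$ and Step 3 covers it. Otherwise let $n=\lceil\delta\sqrt{2M}/v\rceil$. Then $\ell_s\le v$ by \eqref{eq:cost}, and
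\[
\rho(\beta/n)^{1/3}\asymp\delta^{2/3}\kappa^{1/6}v^{1/3}.
\]
If $B<128$, then $M^2n\gtrsim1$. The displayed quantity is then $O(\delta\kappa)$, which Step 1 covers. So assume $B\ge128$, and note that $BM\le2c_0\le1/8$.

The adversary replaces each sighting during an episode by $\rho z_s$, a displacement of at most $\delta$. The record is empty, so Lemma~\ref{lem:trips} applies. To respect the budget, the adversary stops after $\Lambda$ corruptions. The expected number required is at most $MT=\Lambda/100$, so stopping changes the run with probability at most $1/100$. The error probability in Lemma~\ref{lem:two} remains at least $1/8-1/100$.

\emph{Step 5: $\mathcal S$ for $d=1$.}
In every dimension, if $v>\sigma$ the second term of $\mathcal S$ is at most $v$, which Step 3 covers. So we assume $0<v\le\sigma$ when treating that term.

For $d=1$, Step 1 covers the first term. For the second, use \eqref{eq:episode} with $\rho=\sigma$, $m_s=\frac12$, $\gamma_s$ uniform, and
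\[
H=\lceil(\sigma/v)^{2/3}\rceil,\qquad w_s=\frac12+\frac{\theta s}{12H^{3/2}}\quad(0\le s\le H).
\]
The quantile function of $p_s$ is $y\mapsto\sigma(2y-1+w_s)$, clipped to $[0,\sigma]$. Hence $\ell_s\le\sigma|w_s-w_{s-1}|\le v$. Lemma~\ref{lem:two} applies with $\Delta=\sigma/(48\sqrt H)\asymp\sigma^{2/3}v^{1/3}$, unless $H>T/2$. In that case Step 1 covers the term.

\emph{Step 6: $\mathcal S$ for $d\ge2$.}
Divide $[0,\sigma/\sqrt d]^d$ into $g^d$ cubes of side $h$. Give each cube an atom of mass $g^{-d}$ and an independent fair sign. Each atom is displaced from the center of its cube along the first axis, in the direction of its sign.

Suppose that at some round all displacements have a common size in $[h/8,h/4]$, and that at most $g^d/2$ samples have been drawn since the signs were chosen. Let $p'$ be obtained from the current law $p$ by flipping the signs of all atoms not sampled in that time. Given the observations, $p$ and $p'$ have the same distribution. Each such atom of $p$ is at least $h/4$ from the support of $p'$, and their expected total mass is at least $1/2$. So the expected error is at least $\frac12\E W_1(p,p')\ge h/16$.

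Fixed displacements of $h/4$ with $g=\lceil(2T)^{1/d}\rceil$ give the term $\sigma T^{-1/d}$. For the other term, let $g$ be the least even integer with $g^{d+1}\ge\sigma/v$, so that $h\asymp\sigma^{d/(d+1)}v^{1/(d+1)}$. If $g^d>T$, then $h\le\sigma T^{-1/d}$, which is already covered. Otherwise put $H=g^d/2$. Move the atoms outward at speed $h/(4H)\le v$ for $H$ rounds, move them back, and repeat with fresh signs. The preceding paragraph applies to at least $T/8$ rounds.
\end{proof}

\subsection{Proof of the Cube-Root Barriers}

\begin{proof}[Proof of Proposition~\ref{prop:forget}]
Assume $v>0$ and put $H=\lceil v^{-2/3}\rceil$. If $H>T/2$, then $v^{1/3}\lesssim T^{-1/2}$, and both parts follow from the two fixed atoms of Step 1 above. Assume $H\le T/2$.

(i) Let $p_t=\frac12\dirac_{c_t}+\frac12\dirac_1$ on the first axis. Divide time into stretches of $2H$ rounds, each with an independent fair sign $\theta$. At round $i$ of a stretch, set
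\[
c_t=\tfrac14+\tfrac18\theta v\min\{i,2H-i\}\in[0,\tfrac12].
\]
This stream is admissible. Consider one of the $\gtrsim T$ rounds $t\ge2$ with $\min\{i,2H-i\}\ge H/2$.

Suppose at least half of the weight $(a_{t,s})_s$ lies in the current stretch. Then $\sum_sa_{t,s}^2\ge1/(8H)$. Testing against $x\mapsto(x-\frac12)_+$ and applying Khintchine's inequality gives expected error $\gtrsim H^{-1/2}\asymp v^{1/3}$.

Otherwise, test against the distance to $\operatorname{supp}p_t$. An observation from an earlier stretch is independent of the current sign. With probability at least $1/4$, it comes from the left atom and lies at least $vH/16$ from $\operatorname{supp}p_t$. The expected error is then $\gtrsim vH\ge v^{1/3}$.

(ii) Use \eqref{eq:episode} with $\rho=1$, $m_s=0$ and $w_s=\frac12+\theta s/(12H^{3/2})$. Each step has $W_1$ length at most $v$, and Lemma~\ref{lem:two} applies with $\Delta=1/(24\sqrt H)\asymp v^{1/3}$.
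\end{proof}

\end{document}
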